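\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\textit{\roman*}),leftmargin=2em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}

\title{Optimal Kernels for the Wasserstein Distance\\ between Weighted Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension two and higher, the $1$-Wasserstein distance is not conditionally
negative definite, so kernel methods replace it by a surrogate that is. For
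probability measures with at most $s$ atoms, the known guarantees lose a factor
that is polynomial in $s$ or grows with the spread of the data. We show that the
best possible factor is $\Theta(\log s)$ in every Euclidean dimension $d\ge2$,
with no assumption on the positions or weights of the atoms. The construction
uses the bounded weighting function of
persistent cross entropy. It also gives an $O(\log s)$ kernel for persistence
diagrams with arbitrary multiplicities. In contrast, we prove that every surrogate
that is an $L_1$ distance, including the sliced and tree surrogates, loses a factor
$\Omega(s^{1/13})$ already in the plane. On the Hamming cube, we show that the
classical $O(\log s\log d)$ bound for $L_1$ embeddings is tight up to a factor
$\log\log s$ for weighted measures, once $s$ is at least polylogarithmic in $d$.
\end{abstract}

\section{Introduction}

Many data objects are finite sets of points with weights. Images are summarized by
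color signatures~\citep{rubner}, documents by word vectors with
frequencies~\citep{kusner}, and persistence diagrams by features weighted by their
lifetimes~\citep{yeom}. The $1$-Wasserstein distance $W_1$ compares such objects
even when their supports differ. However, $e^{-tW_1}$ is in general not positive
definite. Kernel methods therefore use a conditionally negative definite surrogate
$\kappa$ with $W_1\le\kappa\le DW_1$. The question is how small the distortion $D$
can be for measures with $s$ atoms.

Two families of surrogates come with two-sided guarantees. The sliced kernel for
persistence diagrams has distortion $O(s^2)$~\citep{carriere}, and a recent preprint
improves the constants~\citep{uribe}. Random trees~\citep{charikar,indyk,le} give
$O(\log s\log(d\Phi))$ in dimension $d$, where the spread $\Phi$ is the ratio of the
largest to the smallest ground distance~\citep{aik,flowtree}. For unweighted sets,
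the spread can be removed by leaving the class of kernels. This is done by the
planar embedding into $\ell_{1-\varepsilon}$ of \citet{bi}, and by the
data-dependent trees and hashing of \citet{cjlw} and \citet{jwz}. The spread-free
bound for the Flowtree estimator extends to weighted sets only with a dependence on
the range of the weights~\citep{flowtree}. The known lower bounds are
logarithmic~\citep{khot,ns,go,gory}. To our knowledge, it was open whether any
kernel has distortion polylogarithmic in $s$ for arbitrary weights and positions,
even in the plane.

A related notion is the persistent cross entropy of \citet{yeom}, which compares
two probabilities on different event spaces. It passes weights through the bounded
function $g(t)=t/(1+t)$. It keeps unexplained mass in a separate event and does not
renormalize. Finally, it squares differences of Gaussian similarity scores, so that
the discrepancy is $O(W_1^2)$. The resulting quantity is directional and is not a
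kernel, but we use its function $g$, and the other two devices have analogues in our
construction.

The difficulty is that weights can occupy arbitrarily many orders of magnitude. For
one mass scale $\lambda$, bounded weighting and explicit unexplained mass yield a
distance $A_\lambda$ that approximates $W_1$ when $W_1$ is within a polynomial
factor below $\lambda$. The obvious combination $\sum_\lambda A_\lambda$ fails,
because every larger scale contributes at least $W_1$ again. We replace $A_\lambda$
by a squared difference $Q_\lambda$ of Gaussian scores. It obeys the quadratic
stability bound
$$
Q_\lambda\le\operatorname{poly}(s)\,W_1^2/\lambda,
$$
so only a bounded number of widely spaced scales matter for any given pair.

We prove that this leads to distortion $O(\log s)$ in every Euclidean dimension, and
that no kernel does better. We then prove that $L_1$ distances need polynomial
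distortion, so the passage to Hilbert features is necessary.
Section~\ref{sec:background} fixes notation. Section~\ref{sec:regions} treats one
mass scale, Section~\ref{sec:kernel} combines the scales, and Section~\ref{sec:l1}
gives the lower bounds for $L_1$. All proofs are in the appendices.

\section{Background and Setup}\label{sec:background}

\subsection{Weighted Point Sets}

For a metric space $X$, let $\cP_s(X)$ be the set of probability measures on $X$ with
at most $s$ atoms. The distance $W_1(\mu,\nu)$ is the least expected ground distance
over couplings of $\mu$ and $\nu$. By Kantorovich duality it equals $\|\mu-\nu\|_W$,
where, for a finitely supported signed measure $\sigma$ of total mass zero,
$$
\|\sigma\|_W=\max\Big\{\int f\,d\sigma: f\text{ is $1$-Lipschitz}\Big\}.
$$
We write $|x|$ for the $\ell_1$ norm of a ground vector, and $\ell_p^d$ for $\R^d$
with the $\ell_p$ norm. The letter $C$ and all asymptotic notation refer to
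absolute constants.

\subsection{Kernels and Distortion}

A function $\kappa$ on pairs is \emph{conditionally negative definite} (CND) if
$\kappa(\mu,\nu)=\|\Psi(\mu)-\Psi(\nu)\|^2$ for a map $\Psi$ into a Hilbert space.
For symmetric $\kappa$ vanishing on the diagonal, this holds exactly when
$e^{-t\kappa}$ is positive definite for all $t>0$~\citep{schoenberg}. The property
can be checked on finite sets. It is preserved by sums, averages and pointwise
limits.

The \emph{kernel distortion} $\mathsf K_s(X)$ is the infimum of all $D$ for which a
CND function satisfies $W_1\le\kappa\le DW_1$ on $\cP_s(X)$. The
\emph{$L_1$ distortion} $\mathsf L_s(X)$ is the same infimum over functions
$\kappa(\mu,\nu)=\|F(\mu)-F(\nu)\|_{L_1}$, where $F$ need not be linear. Since $L_1$
distances are CND, $\mathsf K_s(X)\le\mathsf L_s(X)$.

\section{Induced Regions}\label{sec:regions}

We begin with a ground space of bounded spread. Let $I$ be countable, and let
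$\cH_N$ consist of the vectors in $\{0,1\}^I$ with at most $N$ ones. Distinct points
satisfy $1\le|x-y|\le2N$. We work on $\cP_n(\cH_N)$ and put
$$
P=100nN.
$$

\subsection{Random Cells}

Give each coordinate $i\in I$ an independent exponential clock $\tau_i$ of mean one.
Set $t_0=0$ and $t_j=2^{j-1}/N$ for $j\ge1$. Two points lie in the same \emph{cell of
level $j$} if they agree in all coordinates with $\tau_i\le t_j$. This happens with
probability $e^{-t_j|x-y|}$. Cells of different levels are regarded as distinct.
They form a tree, a version of the coordinate-sampling tree of \citet{aik}. We write
$c_j(x)$ for the level-$j$ cell of $x$ and $c^-$ for the parent of $c$.

\subsection{Region Construction}

\begin{definition}
Fix the clocks and a mass scale $\lambda>0$. Put $\Lambda=P\lambda$ and
$g(t)=t/(1+t)$. A finitely supported probability $\mu$ determines:
\begin{enumerate}
\item the bounded weights $\omega(x)=\Lambda\,g(\mu(x)/\Lambda)$;
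\item the center $z_c=\sum_{x\in c}\omega(x)x/\omega(c)$ of each cell with $\mu(c)>0$;
\item the increment $v_c=z_c-z_{c^-}$, with $v_c=z_c$ at the root and $v_c=0$ if
$\mu(c)=0$;
\item the mass interval $J_c=[(\mu(c)-\lambda)_+,\,\mu(c)]$.
\end{enumerate}
Take one copy of $\R^2$ for each pair $(c,i)$. In it, place the product of $J_c$ with
the interval between $0$ and $v_c(i)$. The union of these rectangles is the
\textbf{induced region} $S_\lambda(\mu)$. We write $A_\lambda(\mu,\nu)$ for the area
of $S_\lambda(\mu)\triangle S_\lambda(\nu)$.
\end{definition}

If primes denote the quantities attached to $\nu$, then
\begin{equation}\label{eq:area}
A_\lambda(\mu,\nu)=\sum_c\Big(|J_c\cap J_c'|\,|v_c-v_c'|
+|J_c\setminus J_c'|\,|v_c|+|J_c'\setminus J_c|\,|v_c'|\Big).
\end{equation}
The cell masses are not renormalized. Mass that both measures account for pays for
the difference of the increments. Mass that the other measure leaves unexplained
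pays for a whole increment.

\subsection{Properties of Induced Regions}

\begin{proposition}\label{prop:area}
Let $\mu,\nu\in\cP_n(\cH_N)$ and $W=W_1(\mu,\nu)>0$.
\begin{enumerate}
\item For all clocks, $A_\lambda(\mu,\nu)\le P\min\{\lambda,W\}$.
\item For all clocks, $A_\lambda(\mu,\nu)\ge W$ if $\lambda\ge2W$.
\item $\E A_\lambda(\mu,\nu)\le CW\big(\log P+\log(1+\lambda/W)\big)$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:area} for the proof. It shows that the expected cost of moving
an atom is controlled by its surprisal under the normalized bounded weights.

\section{The Kernel}\label{sec:kernel}

We now score each point of the planes by its Gaussian similarity to the induced
region.

\begin{definition}
Let $k_\lambda$ be the centered Gaussian density on $\R^2$ with independent
coordinates of standard deviations $\lambda P^{-3}$ and $P^{-3}$. The \textbf{score}
of $\mu$ is $\alpha_\mu=k_\lambda*\one_{S_\lambda(\mu)}$, with the convolution taken
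in each plane. Put
$$
Q_\lambda(\mu,\nu)=\|\alpha_\mu-\alpha_\nu\|_2^2,
\qquad
\kappa_0=4\sum_{l\in\Z}\E\,Q_{P^l}.
$$
\end{definition}

\begin{proposition}\label{prop:bounded}
Let $\mu,\nu\in\cP_n(\cH_N)$ and $W=W_1(\mu,\nu)$.
\begin{enumerate}
\item $Q_\lambda\le A_\lambda$ and $Q_\lambda\le P^8W^2/\lambda$.
\item If $2W\le\lambda\le2PW$, then $Q_\lambda\ge W/4$.
\item The function $\kappa_0$ is CND, and $W\le\kappa_0(\mu,\nu)\le CW\log P$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:bounded} contains the proof. Summing maps whose effect decays away
from their own scale goes back to \citet{assouad}. Here the scales are masses. A
second summation, over lengths, removes the spread and gives our main result.

\begin{theorem}\label{thm:main}
For all $s\ge2$ and $d\ge2$,
$$
\mathsf K_s(\ell_2^d)=\Theta(\log s),
\qquad
\Omega(\log s)\le\mathsf K_s(\ell_1^d)\le O(\log(sd)).
$$
\end{theorem}
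The upper bounds are proved in Appendix~\ref{app:upper}. The lower bounds follow
from the planar theorem of \citet{go} by a classical averaging argument, which we
include in Appendix~\ref{app:kernel-lower}.

Matching to the diagonal can be handled by placing the missing mass on one extra
point. A \emph{weighted persistence diagram} is a finitely supported nonnegative
measure on the birth--persistence half-plane $\{(b,\ell):\ell>0\}$. Let
$W_1^\partial$ be the transport distance in which mass may also be taken from or
sent to the diagonal $\ell=0$~\citep{divol}.

\begin{corollary}\label{cor:diagram}
On weighted persistence diagrams with at most $s$ distinct points, $s\ge2$, some CND
function satisfies $W_1^\partial\le\kappa\le C(\log s)W_1^\partial$.
\end{corollary}
Appendix~\ref{app:diagram} gives the reduction.

\section{Limits of $L_1$ Features}\label{sec:l1}

\subsection{Probing with an Unexplained Event}

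Let $X$ be a finite metric space whose nonzero distances are at least one. Choose a
point $\partial\in X$ to act as the unexplained event. For $w\ge0$ of total mass at
most one, put
\begin{equation}\label{eq:probe}
p^w=\sum_xw(x)\delta_x+\Big(1-\sum_xw(x)\Big)\delta_\partial.
\end{equation}
Since nothing is renormalized, the weights can be varied independently. We reveal
event spaces one after another, each with much less mass than the last, and take
finite differences of the feature map in the weights.

\begin{proposition}\label{prop:probe}
Let $F:\cP_s(X)\to L_1$ satisfy $W_1\le\|F(\mu)-F(\nu)\|\le DW_1$. Let $n\ge2$ and
$Rn+1\le s$. For every sequence $E_1,\dots,E_R$ of subsets of $X$ of size at most
$n$, there are linear maps $T_i:\R^{E_i}\to L_1$, with $T_i$ depending only on
$E_1,\dots,E_i$, such that the following hold for every integer vector $\sigma$ on
$E_i$ with sum zero and $\|\sigma\|_1\le n$.
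\begin{enumerate}
\item $\|\sigma\|_W-\frac12\le\|T_i\sigma\|\le D\|\sigma\|_W+\frac12$.
\item If $i\ge2$ and $\sigma$ is supported on $E_{i-1}\cap E_i$, then
$\|T_i\sigma\|\ge\|T_{i-1}\sigma\|-\frac12$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:probe} proves this. For one event space, it is a form of the
linearization in \citet{ns} and \citet{gns}. The additional property is~(ii): once a
pair has been stretched, it stays stretched. This uses the triangle inequality,
which a CND function need not satisfy.

\subsection{Lower Bounds}

Property (ii) lets us repeatedly refine only the most stretched part of the space,
as in lower bounds for online embeddings~\citep{bfu}. Each refinement adds stretch
and uses few atoms.

\begin{theorem}\label{thm:l1}
There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item For $s,\Delta\ge2$,
$\mathsf L_s(\{0,\dots,\Delta\}^2)=\Omega(\min\{\log\Delta,\,s^{1/13}\})$.
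In particular, $\mathsf L_s(\R^2)=\Omega(s^{1/13})$.
\item If $\max\{16,(\log d)^{C_0}\}\le s\le2^d$, then
$$
\mathsf L_s(\{0,1\}^d)=\Omega\Big(\frac{\log s\,\log d}{\log\log s}\Big).
$$
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices~\ref{app:plane} and~\ref{app:cube}.

Part (i) matches the $O(\log\Delta)$ quadtree bound~\citep{charikar,indyk} as soon as
$s\ge(\log\Delta)^{13}$. \citet{go} obtained this order without a restriction on the
number of atoms. Together with Theorem~\ref{thm:main}, part (i) separates kernels
from $L_1$ features exponentially. The hard measures need only moderate precision:
their weights have $O(\log^2(s\Delta))$ binary digits in (i) and $O(\log^2(sd))$ in
(ii).

Several questions remain. We have not optimized the exponent $1/13$, and we do not
know whether the factor $\log\log s$ is necessary. For $\ell_1^d$,
Theorem~\ref{thm:main} leaves a gap when $d$ is superpolynomial in $s$. Our results
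concern distortion only, and we do not analyze the cost of evaluating the kernel.

\subsection*{AI use statement}
This paper and its proofs were produced by an AI system. The proofs have not been
refereed or formally verified, and no numerical experiments were run.

\appendix

\section{Proofs for the Kernel}

\subsection{A surprisal bound}

Let $\omega$ be a positive measure on a finite set $\Sigma\subset\cH_N$, independent
of the clocks. For $x\in\Sigma$, put
$$
r_j(x)=\frac1{\omega(c_j(x))}\sum_{u\in c_j(x)}\omega(u)|u-x|,
\qquad
L(x)=\log\frac{\omega(\Sigma)}{\omega(x)}.
$$
The next lemma is a weighted form of the ``inspector payment'' bound of
\citet{cjlw}, without its doubly logarithmic factors.

\begin{lemma}\label{lem:load}
For $x,y\in\Sigma$,
$$
\E\sum_{j\ge1}\one\{c_j(x)\ne c_j(y)\}\big(r_{j-1}(x)+r_j(x)\big)\le(10L(x)+4)|x-y|.
$$
\end{lemma}

\begin{proof}
We omit the argument $x$ and put $h_j=t_j-t_{j-1}$. Condition on the clocks up to
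time $t_{j-1}$. A point $u\in c_{j-1}$ then stays in $c_j$ with probability
$e^{-h_j|u-x|}$. Hence $M_j=\sum_{u\in c_j}\omega(u)e^{h_j|u-x|}$ has conditional mean
$\omega(c_{j-1})$. Two applications of Jensen's inequality give
$$
h_j\E r_j\le\E\log\frac{M_j}{\omega(c_j)}\le\E\log\omega(c_{j-1})-\E\log\omega(c_j).
$$
Thus $\sum_{j\ge1}h_j\E r_j\le L$. Since $t_j\le2h_j$, $t_{j+1}\le4h_j$ and
$t_1r_0\le2$,
\begin{equation}\label{eq:radii}
\sum_{j\ge1}t_j\E r_j\le2L,\qquad\sum_{j\ge1}t_j\E r_{j-1}\le4L+2.
\end{equation}
Fix $i$ with $x_i\ne y_i$. Define $r_j'$ in the same way from the restriction of
$\omega$ to $\{u:u_i=x_i\}$. It is independent of $\tau_i$, satisfies
\eqref{eq:radii}, and equals $r_j$ when $\tau_i\le t_j$. Given the clocks up to time
$t_{j-1}$, the event $t_{j-1}<\tau_i\le t_j$ has probability at most $t_j$. Therefore
$$
\E\big[\one\{\tau_i\le t_j\}(r_j+r_{j-1})\big]\le t_j\big(\E r_j'+\E r_{j-1}'+\E r_{j-1}\big).
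$$
The sum over $j$ is at most $10L+4$. Finally, $c_j(x)\ne c_j(y)$ requires
$\tau_i\le t_j$ for one of the $|x-y|$ such coordinates.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:area}}\label{app:area}

Call a cell \emph{active} for a finite set $\Sigma$ if it is the root, or if both it
and one of its siblings meet $\Sigma$. There are at most $2|\Sigma|$ active cells. For
a measure supported in $\Sigma$, all other cells have $v_c=0$. We always have
$|v_c|\le2N$ and $|v_c(i)|\le1$. In particular $S_\lambda(\mu)$ has area at most
$4nN\lambda$, which gives $A_\lambda\le P\lambda$.

\medskip\noindent\textit{Proof of (ii).}
The measures $(\mu-\nu)_+$ and $(\nu-\mu)_+$ have equal mass, at most
$W\le\lambda/2$. Couple them from the bottom of the tree upward, matching as much
mass as possible inside each cell. Call the coupling $\pi$. The mass leaving a cell
$c$ is $(\mu(c)-\nu(c))_+$, and the mass entering it is $(\nu(c)-\mu(c))_+$. The mass
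staying inside is at most $\min\{\mu(c),\nu(c),\lambda/2\}$.

These three masses are at most $|J_c\setminus J_c'|$, $|J_c'\setminus J_c|$ and
$|J_c\cap J_c'|$, respectively. Indeed, suppose $a=\mu(c)\ge b=\nu(c)$. Since
$a-b\le\lambda/2$, we have $(b,a]\subset J_c\setminus J_c'$, and
$J_c\cap J_c'=[(a-\lambda)_+,b]$ has length at least $\min\{b,\lambda/2\}$. The other
case is symmetric.

Deep enough cells contain at most one atom. So $x=\sum_{c\ni x}v_c$ for every atom
$x$ of $\mu$, and $y=\sum_{c\ni y}v_c'$ for every atom $y$ of $\nu$. By
\eqref{eq:area},
$$
W\le\sum_{x,y}\pi(x,y)\sum_c\big|\one_{x\in c}\,v_c-\one_{y\in c}\,v_c'\big|\le A_\lambda(\mu,\nu).
$$

\medskip\noindent\textit{Proof of (i).}
Let $\Sigma$ be the union of the two supports, so at most $4n$ cells are active. Let
$\mu_\theta=(1-\theta)\mu+\theta\nu$. From now on all quantities refer to
$\mu_\theta$ with $0<\theta<1$, and sums run over cells meeting $\Sigma$. A dot denotes
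the derivative in the direction of a zero-sum vector $\sigma$ on $\Sigma$. Define the
seminorm
$$
V_\theta(\sigma)=\sum_c\big(|J_c|\,|\dot v_c|+2|\sigma(c)|\,|v_c|\big).
$$
By \eqref{eq:area}, the speed of $\theta\mapsto\mu_\theta$ in the pseudometric
$A_\lambda$ is at most $V_\theta(\nu-\mu)$. The path is continuous at its endpoints,
because $|J_c|\to0$ when $\mu_\theta(c)\to0$, while $v_c$ stays bounded. Hence
\begin{equation}\label{eq:path}
A_\lambda(\mu,\nu)\le\int_0^1V_\theta(\nu-\mu)\,d\theta.
\end{equation}
Since $g$ is subadditive and $g(t)\ge\frac12\min\{t,1\}$, we have
$|J_c|\le2\omega(c)$. Also
\begin{equation}\label{eq:dot}
\dot z_c=\frac1{\omega(c)}\sum_{u\in c}g'\big(\mu_\theta(u)/\Lambda\big)\,\sigma(u)\,(u-z_c).
\end{equation}
As $0\le g'\le1$, this gives $|\dot z_c|\le2N\|\sigma\|_1/\omega(c)$. Each active cell
thus contributes at most $12N\|\sigma\|_1$ to $V_\theta(\sigma)$. Since
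$\|\nu-\mu\|_1\le2W$, we get $A_\lambda\le96nNW\le PW$.

\medskip\noindent\textit{Proof of (iii).}
Take $\sigma=\delta_y-\delta_x$ with $x\ne y$. Let $b_c$ be the right side of
\eqref{eq:dot} with $g'$ replaced by $1$. Since $g'=(1-g)^2$, we have
$1-g'(\mu_\theta(u)/\Lambda)\le2\omega(u)/\Lambda$, and so
$|\dot z_c-b_c|\le8N/\Lambda$. The replacement changes $V_\theta(\sigma)$ by at most
$4n\lambda\cdot16N/\Lambda\le1$. With $b_{c^-}=0$ at the root,
$$
V_\theta(\sigma)\le1+2\sum_c\big(\omega(c)|b_c-b_{c^-}|+|\sigma(c)||v_c|\big).
$$
We bound the sum level by level. The root contributes $|x-y|$. If $x$ and $y$ share
a cell $c$ at level $j\ge1$, then $b_c=(y-x)/\omega(c)$ and
$b_{c^-}=(y-x)/\omega(c^-)$. Only $c$ and its siblings contribute, and together they
give
$$
2|x-y|\Big(1-\frac{\omega(c)}{\omega(c^-)}\Big)\le2|x-y|\log\frac{\omega(c^-)}{\omega(c)}.
$$
These terms sum to at most $2|x-y|L(x)$. At a level $j$ that separates $x$ and $y$, we
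use $|b_c-b_{c^-}|\le|b_c|+|b_{c^-}|$ and $|u-z_{c_l(u)}|\le r_l(u)$. That level
contributes at most
$$
2\big(r_{j-1}(x)+r_j(x)+r_{j-1}(y)+r_j(y)\big).
$$
Lemma~\ref{lem:load} now yields
$\E V_\theta(\delta_y-\delta_x)\le C|x-y|(1+L(x)+L(y))$.

Let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Since $g\le1$,
$$
L(u)\le\log\big(2n(1+\Lambda/\mu_\theta(u))\big).
$$
Moreover $\mu_\theta(x)\ge(1-\theta)\pi(x,y)$ and $\mu_\theta(y)\ge\theta\pi(x,y)$.
Insert $\nu-\mu=\sum\pi(x,y)(\delta_y-\delta_x)$ into \eqref{eq:path} and integrate:
$$
\E A_\lambda\le C\sum_{\pi(x,y)>0}\pi(x,y)|x-y|\Big(\log P+\log\Big(1+\frac\Lambda{\pi(x,y)}\Big)\Big).
$$
There are at most $n^2$ terms. Jensen's inequality with weights $\pi(x,y)|x-y|/W$
bounds the right side by $CW(\log P+\log(1+2n^2N\Lambda/W))$. This proves (iii),
since $2n^2N\Lambda\le P^3\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}

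\noindent\textit{Proof of (i).}
Let $f=\one_{S_\lambda(\mu)}-\one_{S_\lambda(\nu)}$, so that
$\|f\|_2^2=\|f\|_1=A_\lambda$. Young's inequality in each plane gives both
$Q_\lambda\le\|f\|_2^2$ and $Q_\lambda\le\|k_\lambda\|_2^2\|f\|_1^2$. Now use
$\|k_\lambda\|_2^2=P^6/(4\pi\lambda)$ and $A_\lambda\le PW$.

\medskip\noindent\textit{Proof of (ii).}
The region $S_\lambda(\mu)$ has at most $2n\cdot nN$ nondegenerate rectangles. Each has
width at most $\lambda$ and height at most $1$. For such a rectangle $H$ and
$Z\sim k_\lambda$,
$$
\|k_\lambda*\one_H-\one_H\|_2^2\le\|k_\lambda*\one_H-\one_H\|_1
\le2\,\E(|Z_1|+\lambda|Z_2|)\le4\lambda P^{-3}.
$$
Hence $\|\alpha_\mu-\one_{S_\lambda(\mu)}\|_2^2\le8n^2N\lambda P^{-3}\le W/16$, and the
same holds for $\nu$. Proposition~\ref{prop:area}(ii) gives
$\sqrt{Q_\lambda}\ge\sqrt{A_\lambda}-\sqrt W/2\ge\sqrt W/2$.

\medskip\noindent\textit{Proof of (iii).}
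Assume $W>0$. Some power of $P$ lies in $[2W,2PW]$, which gives the lower bound. For
the upper bound, the scales $\lambda\le W/P$ contribute at most $\sum P\lambda\le2W$.
The scales $\lambda\ge P^8W$ contribute at most $\sum P^8W^2/\lambda\le2W$. At most
nine scales remain, and each contributes at most $CW\log P$ by
Proposition~\ref{prop:area}(iii). Each $Q_\lambda$ is CND, so $\kappa_0$ is CND. \qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}\label{app:upper}

We first treat $\ell_1^d$. Put
$$
B=8s^3d^2,\qquad M=4sdB,\qquad\zeta=\frac1{4sd}.
$$
For a length scale $\eta\in\{B^l:l\in\Z\}$ and a shift $u\in\R^d$, let
$q_i(x)=\lfloor x_i/\eta+u_i\rfloor$. Let $\iota_u(x)\in\cH_{dM}$ be the indicator of
$\{(i,q_i(x)+r):1\le i\le d,\ 0\le r<M\}$. Then
\begin{equation}\label{eq:code}
|\iota_u(x)-\iota_u(y)|=2\sum_i\min\{M,|q_i(x)-q_i(y)|\}\le B^2.
\end{equation}
Proposition~\ref{prop:bounded} gives a Hilbert-valued map $\Psi$ on
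$\cP_{2s}(\cH_{dM})$ whose squared distances lie between $W_1$ and $DW_1$, with
$D\le C\log(sd)$. Let $U$ and $V$ be independent and uniform on $[0,1]^d$ and
$[0,\zeta]^d$. Writing $\iota_u\mu$ for the image measure, define
$$
\kappa_\eta(\mu,\nu)=\eta\,\E_U\big\|\E_V\Psi(\iota_{U+V}\mu)-\E_V\Psi(\iota_{U+V}\nu)\big\|^2.
$$
The inner expectations are finite convex combinations, and $\kappa_\eta$ is CND. Fix
$\mu,\nu\in\cP_s(\ell_1^d)$, with joint support $\Sigma$ and distance $W$. We show that
$W/2\le\sum_\eta\kappa_\eta(\mu,\nu)\le20DW$.

\medskip\noindent\textit{Lower estimate.}
Choose a $1$-Lipschitz $f$ with $\int f\,d(\mu-\nu)=W$, and sort its values on $\Sigma$.
For $x\in\Sigma$, let $f_\eta(x)$ be the total length of those gaps between consecutive
values that lie below $f(x)$ and have length in $(2d\eta,2dB\eta]$. Then
$\sum_\eta f_\eta=f-\min_\Sigma f$.

If $|x-y|\le2d\eta$, then $f_\eta(x)=f_\eta(y)$. Otherwise
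$\eta\sum_i|q_i(x)-q_i(y)|\ge|x-y|/2$. There are fewer than $2s$ gaps, so in this case
\eqref{eq:code} gives
$$
|f_\eta(x)-f_\eta(y)|\le\min\{|x-y|,M\eta\}\le\eta|\iota_u(x)-\iota_u(y)|.
$$
Thus $f_\eta/\eta$ defines a $1$-Lipschitz function on $\iota_u(\Sigma)$, and
$\eta W_1(\iota_u\mu,\iota_u\nu)\ge|\int f_\eta\,d(\mu-\nu)|$ for every $u$.

With probability at least $1-2sd\zeta=1/2$, none of the numbers $x_i/\eta+U_i$ with
$x\in\Sigma$ lies within $\zeta$ below an integer. On that event $V$ has no effect.
Hence $\kappa_\eta\ge\frac12|\int f_\eta\,d(\mu-\nu)|$, and the sum over $\eta$ is at
least $W/2$.

\medskip\noindent\textit{Upper estimate.}
Let $\pi$ be an optimal coupling. It charges at most $s^2$ pairs. Call such a pair
\emph{short} at scale $\eta$ if $|x-y|<\eta/B$. Let $\bar\mu\in\cP_{2s}$ result from
$\mu$ by carrying out only the short moves. Then
$$
\kappa_\eta(\mu,\nu)\le2\kappa_\eta(\mu,\bar\mu)+2\kappa_\eta(\bar\mu,\nu).
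$$
By \eqref{eq:code} and the uniformity of $U$,
\begin{equation}\label{eq:mean}
\eta\,\E|\iota_{U+V}(x)-\iota_{U+V}(y)|\le\min\{2|x-y|,B^2\eta\}.
\end{equation}
Jensen's inequality therefore gives
$$
\sum_\eta\kappa_\eta(\bar\mu,\nu)
\le D\sum_{x,y}\pi(x,y)\sum_{\eta\le B|x-y|}\min\{2|x-y|,B^2\eta\}\le8DW.
$$
For the short moves, fix $U$. The probability over $V$ that some short pair receives
two different codes is at most
$$
p_\eta=\sum_{(x,y)\text{ short}}\frac{|x-y|}{\eta\zeta},
\qquad\text{and}\qquad
\sum_\eta p_\eta\le\frac{2s^2}{B\zeta}\le1.
$$
Outside this event, $\Xi=\Psi(\iota_{U+V}\mu)-\Psi(\iota_{U+V}\bar\mu)$ vanishes. By
Cauchy--Schwarz, $\|\E_V\Xi\|^2\le p_\eta\E_V\|\Xi\|^2$. With \eqref{eq:mean}, this gives
$\kappa_\eta(\mu,\bar\mu)\le2p_\eta DW$. Summing over $\eta$ proves the upper estimate,
so $\mathsf K_s(\ell_1^d)\le C\log(sd)$.

\medskip\noindent\textit{The Euclidean case.}
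Let $k=8s^2$, and let $G$ be a $k\times d$ matrix of independent, identically
distributed centered Gaussians, scaled so that $\E|Gx|=\|x\|_2$. The variance of $|Gx|$
is at most $\|x\|_2^2/k$. By Chebyshev's inequality, with probability at least
$1-4s^2/k=1/2$ we have $|Gx-Gy|\ge\|x-y\|_2/2$ for all atoms $x$ of $\mu$ and $y$ of
$\nu$. Consequently
$$
\tfrac14W_1(\mu,\nu)\le\E\,W_1(G\mu,G\nu)\le W_1(\mu,\nu).
$$
Averaging the kernel for $\ell_1^k$ over $G$ gives $\mathsf K_s(\ell_2^d)\le C\log s$.
\qed

\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:kernel-lower}

\citet{go} proved that every embedding into $L_1$ of the probability measures on the
$m\times m$ grid, with the metric $W_1$, has distortion $\Omega(\log m)$. We transfer
this to kernels by averaging, following the method of \citet{amm}.

Let $m=\lfloor\sqrt s\rfloor$, and let $\kappa$ be CND with distortion $D$ on these
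measures. Let $Y$ be the space of zero-sum vectors on the grid. Let $\mathcal C$ be the
set of CND functions on $Y$ that lie between $\|\sigma-\sigma'\|_W$ and
$D\|\sigma-\sigma'\|_W$. It is convex and compact under pointwise convergence. It is
nonempty, because it contains any cluster point of
$t^{-1}\kappa(p+t\sigma,p+t\sigma')$ as $t\downarrow0$, where $p$ is the uniform
probability.

By the Markov--Kakutani theorem, the translation-invariant members of $\mathcal C$
form a nonempty compact convex set. Apply the theorem again to the commuting maps
$\kappa\mapsto a^{-1}\kappa(a\,\cdot,a\,\cdot)$, $a>0$. We obtain a member
$\psi(\sigma-\sigma')$ with $\psi(a\sigma)=|a|\psi(\sigma)$. The function $e^{-\psi}$ is
positive definite and continuous at zero. It is thus the characteristic function of
a symmetric $1$-stable law. By the spectral representation of such
laws~\citep[Chapter~2]{st},
$\psi(\sigma)=\int|\langle\sigma,\theta\rangle|\,d\Gamma(\theta)$ for a finite measure
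$\Gamma$ on the sphere. This is an $L_1$ embedding with distortion $D$, so
$D=\Omega(\log s)$. The $\ell_1$ and $\ell_2$ norms on the plane differ by a factor of
at most $\sqrt2$, so the bound holds for both. \qed

\subsection{Proof of Corollary~\ref{cor:diagram}}\label{app:diagram}

Collapse the diagonal to a point $\partial$. The quotient metric is
$\rho(u,v)=\min\{r,\ell_u+\ell_v\}$, where $r=\|u-v\|_2$, and
$\rho(u,\partial)=\ell_u$. Write $u=b_u+\mathrm i\ell_u$. The kernel
$\mathrm i/(u-\bar v)=\int_0^\infty e^{\mathrm it(u-\bar v)}dt$ is positive definite, and
so is its squared modulus. Hence there are unit vectors $\phi(u)$ with
$\langle\phi(u),\phi(v)\rangle=4\ell_u\ell_v/(r^2+4\ell_u\ell_v)$. Then
$$
\|\ell_u\phi(u)-\ell_v\phi(v)\|^2=(\ell_u-\ell_v)^2+\frac{2\ell_u\ell_vr^2}{r^2+4\ell_u\ell_v}.
$$
Up to absolute constants this is $(\ell_u-\ell_v)^2+\min\{r^2,4\ell_u\ell_v\}$, which
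lies between $\rho^2$ and $2\rho^2$. So $u\mapsto\ell_u\phi(u)$, $\partial\mapsto0$,
embeds the quotient into Hilbert space with constant distortion.

Take finitely many weighted diagrams, each of mass at most $m$. Replace each diagram
$\mu$ by the probability $p^{\mu/m}$ of \eqref{eq:probe}. It has at most $s+1$ atoms, and
$W_1^\partial(\mu,\nu)=mW_1(p^{\mu/m},p^{\nu/m})$ for the metric
$\rho$~\citep[Proposition~3.15]{divol}. The Euclidean bound in Theorem~\ref{thm:main}
does not depend on the dimension, so it gives the required function on this finite
family. Compactness under pointwise convergence gives one on all diagrams. \qed

\section{Proofs for $L_1$ Features}

\subsection{Proof of Proposition~\ref{prop:probe}}\label{app:probe}

Let $G(w)=F(p^w)$ and $\Gamma=D\operatorname{diam}(X)$, so that
$\|G(w)-G(w')\|\le\Gamma\|w-w'\|_1$. Let $K$ be the least power of two with
$K\ge28\Gamma n^2$. Put
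$$
\gamma=2\Gamma n^2/K\le1/14,\qquad m_i=K^{-4i}.
$$
For $x\in E_j$, choose $w_j(x)$ independently and uniformly among the multiples of
$m_R$ in $[K^3m_j,2K^3m_j)$. Let $w^i=w_1+\dots+w_i$. Define
$$
\widetilde G_i(w)=\E\,G(w+m_iV),\qquad
\varphi_{i,x}(w)=\frac{\widetilde G_i(w+m_i\delta_x)-\widetilde G_i(w)}{m_i},
$$
where $V$ is uniform on $\{0,\dots,K-1\}^{E_i}$. Every argument of $G$ used below is
nonnegative, has mass less than one and has at most $Rn$ atoms. Its entries are
multiples of $K^{-4R}$.

Let $T_i\sigma=\sum_x\sigma(x)\varphi_{i,x}(w^i)$. This is a random element of $L_1$ on a
finite probability space. With the norm $\E\|\cdot\|$, it is again an element of an
$L_1$ space.

Fix $\sigma$ as in the statement, and put
$$
N_i(t)=t^{-1}\E\|G(w^i+t\sigma)-G(w^i)\|\in\big[\|\sigma\|_W,\,D\|\sigma\|_W\big].
$$
Define $\widetilde N_i(t)$ in the same way from $\widetilde G_i$. The difference quotients
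in these definitions have norm at most $\Gamma n$. We use the following shift bound.
If $a$ is supported on $E_j$, $j\le i$, and its entries are multiples of $m_R$, then
\begin{equation}\label{eq:shift}
d_{\mathrm{TV}}(w^i+a,w^i)\le\|a\|_1/(K^3m_j).
\end{equation}

Shifting $V$ by an integer vector $z$ on $E_i$ changes its law by at most $\|z\|_1/K$
in total variation. Hence
$\|\varphi_{i,x}(w+m_iz)-\varphi_{i,x}(w)\|\le2\Gamma\|z\|_1/K$. Walking from $w^i$ to
$w^i+m_i\sigma$ in at most $n$ coordinate steps shows that
$$
\big|\|T_i\sigma\|-\widetilde N_i(m_i)\big|\le\gamma.
$$
Jensen's inequality and \eqref{eq:shift} give
$\widetilde N_i(m_i)\le N_i(m_i)+\gamma$. In the other direction,
$$
N_i(K^2m_i)\le\widetilde N_i(K^2m_i)+\gamma\le\widetilde N_i(m_i)+2\gamma.
$$
The first step uses $\|\widetilde G_i-G\|\le\Gamma nKm_i$. The second cuts the move into
$K^2$ equal parts and applies the triangle inequality and \eqref{eq:shift}. Altogether,
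\begin{equation}\label{eq:sandwich}
N_i(K^2m_i)-3\gamma\le\|T_i\sigma\|\le N_i(m_i)+2\gamma,
\end{equation}
which proves (i).

Suppose now that $\sigma$ is supported on $E_{i-1}\cap E_i$. Then
$$
N_{i-1}(m_{i-1})\le N_i(m_{i-1})+\gamma\le N_i(K^2m_i)+2\gamma.
$$
The first step uses $\|w_i\|_1\le2nm_{i-1}/K$. The second again cuts the move into $K^2$
parts, and applies \eqref{eq:shift} with $j=i-1$. By \eqref{eq:sandwich},
$\|T_{i-1}\sigma\|\le\|T_i\sigma\|+7\gamma$, which proves (ii). \qed

\medskip
We use the maps $T_i$ through their cut decompositions. Write each function
$x\mapsto(T_i\delta_x)(\xi)$ as an integral of its level sets, and integrate over $\xi$.
This gives weights $\beta(S)\ge0$ on the nonempty proper subsets $S$ of $E_i$ such that
\begin{equation}\label{eq:cuts}
\|T_i\sigma\|\le\sum_S\beta(S)|\sigma(S)|
\end{equation}
for all zero-sum $\sigma$, with equality for $\sigma=\delta_x-\delta_y$. Put
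$\rho_i(x,y)=\|T_i(\delta_x-\delta_y)\|$. The \emph{stretch} $\rho_i(x,y)/|x-y|$ of any
pair is at most $2D$.

\subsection{Proof of Theorem~\ref{thm:l1}(i)}\label{app:plane}

We use the $\ell_1$ metric. The following lemma is an elementary variant of the
multiscale inequalities of \citet{go} and \citet{gory}.

Let $q$ and $h\le q/2$ be powers of two. In the $q\times q$ grid, choose $o$ uniformly
in $\{0,\dots,h-1\}^2$. The \emph{dipoles} of scale $h$ are the $q^2/(4h^2)$ pairs
$(x,x+he_1)$ with $x\in o+2h\{0,\dots,q/(2h)-1\}^2$.

\begin{lemma}\label{lem:grid}
Suppose a subset $S$ of the grid cuts $b$ grid edges and separates $Z_h(S)$ dipoles of
scale $h$. Then $\sum_hh\,\E\sqrt{Z_h(S)}\le6b$.
\end{lemma}

\begin{proof}
One of $S$ and its complement has at most $b^2$ points. This is clear if $b\ge q$. If
$b<q$, some row and some column are uncut, so all uncut rows and columns lie on the
same side. The other side then lies in the intersection of at most $b$ rows with at
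most $b$ columns.

A point is an endpoint of a dipole with probability at most $h^{-2}$, so
$\E Z_h\le b^2/h^2$. An edge lies between the endpoints of a dipole with probability at
most $1/h$, so $\E Z_h\le b/h$. Since $Z_h$ is an integer,
$h\,\E\sqrt{Z_h}\le\min\{\sqrt{bh},b^2/h\}$. Sum the first bound over $h\le b$ and the
second over $h>b$.
\end{proof}

Let $F$ have distortion $D$. Fix a large absolute constant $M_0\ge128$ and a power of
two $M\in[M_0D,2M_0D)$. Put
$$
H=M^4,\qquad n=9M^{12},\qquad R=2+\lfloor400D/\log_2M\rfloor.
$$
We derive a contradiction from $H^R\le\Delta$ and $Rn+1\le s$. It follows that
$\log\Delta\le CD$ or $s\le CD^{13}$, as required.

Let $a_i=H^{R-i}$. A \emph{window} of spacing $a$ is a set
$z+a\{0,\dots,M^2-1\}^2$. Its \emph{potential} under a pseudometric $\rho$ is the average,
over its points $x$, of
$$
\frac{\rho(x,x+Mae_1)+\rho(x,x+Mae_2)}{Ma}.
$$
Start with $z_1=0$ and $E_1=a_1\{0,\dots,2M^2\}^2$. Given $z_i$, let $\Pi_i$ be the
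potential under $\rho_i$ of the window with corner $z_i$ and spacing $a_i$. Define
$$
E_{i+1}=z_i+a_{i+1}\{0,\dots,2HM^2\}^2,\qquad Y=z_i+a_{i+1}\{0,\dots,HM^2-1\}^2.
$$
The set $Y$ is a disjoint union of $H^2$ windows of spacing $a_{i+1}$. Let $z_{i+1}$ be
the corner of the one with the largest potential under $\rho_{i+1}$. The sets $E_i$
have at most $n$ points and lie in $[0,3M^2a_1]^2\subset[0,\Delta]^2$. We claim that
\begin{equation}\label{eq:gain}
\Pi_{i+1}\ge\Pi_i-2+\tfrac1{96}\log_2M.
\end{equation}
For large $M_0$, this gives $\Pi_R\ge(R-1)(\log_2M)/100>4D$. That is impossible, since
stretches are at most $2D$.

To prove \eqref{eq:gain}, call a cut of $T_{i+1}$ \emph{old} if it splits
$O=z_i+a_i\{0,\dots,2M^2\}^2$, and \emph{new} otherwise. Accordingly
$\rho_{i+1}=\rho^{\rm old}+\rho^{\rm new}$. We bound the average potential of the $H^2$
windows under each part.

\medskip\noindent\textit{Old cuts.}
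The pairs in $\Pi_i$ lie in $O\cap E_i$, where $\rho^{\rm old}=\rho_{i+1}$. By
Proposition~\ref{prop:probe}(ii), the $i$th window has potential at least $\Pi_i-1$
under $\rho^{\rm old}$. Rounding down maps $Y$ evenly onto that window and moves points
by less than $2a_i$. So averaging the same pairs of length $Ma_i$ over base points in
$Y$ loses at most $8D/M$ per direction. Next, cut each pair into $H$ pairs of length
$Ma_{i+1}$ and apply the triangle inequality. Their base points range over translates
of $Y$, each of which differs from $Y$ in a fraction at most $1/M$ of its points. This
loses at most $2D/M$ per direction. The average potential under $\rho^{\rm old}$ is
therefore at least $\Pi_i-1-20D/M\ge\Pi_i-2$.

\medskip\noindent\textit{New cuts.}
Split $Y$ into $M^2$ grids of spacing $u=Ma_{i+1}$ and side $q=M^5$. Fix one of them,
and put $\beta'=\beta/u$. Every old cut separates an edge of a spanning tree of the
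grid $O$, so
$$
\sum_{\rm old}\beta'(S)\le9M^4\cdot2Da_i/u=18DM^7\le M^8.
$$
For a power of two $h\le M$, let $\sigma$ be the sum of $\pm(\delta_x-\delta_y)$ over
the $k=q^2/(4h^2)$ dipoles $(x,y)$, with independent uniform signs. Its $2k$ atoms are
$hu$-separated. Hence $\|\sigma\|_W\ge khu$ and $\|T_{i+1}\sigma\|/u\ge kh/2$. Also
$\E|\sigma(S)|\le\E\sqrt{Z_h(S)}$. The stretch bound gives
$\sum_S\beta'(S)Z_h(S)\le2Dkh$, so Cauchy--Schwarz yields
$$
\sum_{\rm old}\beta'(S)\sqrt{Z_h(S)}\le\sqrt{2DM^8kh}\le kh/4.
$$
The last step uses $kh\ge M^9/4\ge32DM^8$. By \eqref{eq:cuts},
$$
\sum_{\rm new}\beta'(S)\,h\,\E\sqrt{Z_h(S)}\ge kh^2/4=q^2/16.
$$
Sum over $h$ and apply Lemma~\ref{lem:grid}. The total of $\rho^{\rm new}/u$ over the
edges of this grid is at least $q^2(\log_2M)/96$. Averaging over the $M^2$ grids shows
that the average potential under $\rho^{\rm new}$ is at least $(\log_2M)/96$. This proves
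\eqref{eq:gain}. \qed

\subsection{Proof of Theorem~\ref{thm:l1}(ii)}\label{app:cube}

For $S\subset\{0,1\}^k$, let $I_p(S)$ be the expected number of coordinates whose flip
changes membership in $S$, at a point with independent Bernoulli$(p)$ coordinates. Let
$\sigma_p=\sum_{l=1}^m(\delta_{X_l}-\delta_{Y_l})$, where the $2m$ points are independent
with this law.

\begin{lemma}\label{lem:cube}
For $m\ge2$ and $0<p<1$, $\E|\sigma_p(S)|\le2mI_p(S)/\log m$.
\end{lemma}

\begin{proof}
After taking complements, we may assume that $S$ has probability $\alpha\in(0,1/2]$.
Entropy is subadditive on product spaces: $\operatorname{Ent}(f)$ is at most the sum of
the expected one-coordinate entropies~\citep[Chapter~4]{blm}. For $f=\one_S$, this gives
$\alpha\log(1/\alpha)\le I_p(S)/e$.

Put $y=2m\alpha$. The first and second moments give
$\E|\sigma_p(S)|\le\min\{y,\sqrt y\}$. Moreover $\log m=\log y+\log\frac1{2\alpha}$ and
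$\min\{y,\sqrt y\}\log y\le y$. Hence
\[
\E|\sigma_p(S)|\log m\le y\Big(1+\log\frac1{2\alpha}\Big)
\le4m\alpha\log\frac1\alpha\le2mI_p(S).\qedhere
\]
\end{proof}

Let $F$ have distortion $D$. We may assume that $s$ is large and that
$D\le\log s\log d$. Put
$$
k=\lfloor\tfrac12\log_2s\rfloor,\qquad n=2^k,\qquad
R=1+\lfloor\log d/\log k\rfloor,\qquad m=\lfloor e^{k/32}/2\rfloor.
$$
Since $k\le d$, we have $R\ge2$. Also $2m\le n$, and $m$ is at least a fixed power of
$s$. For $C_0$ large, it follows that $Rn+1\le s$ and $2Dk\sqrt m+1\le mk/16$.

Start with a pair $E_1=\{x_1,y_1\}$ at distance $k^{R-1}$. Given a pair $x_i,y_i$ at
distance $ku$, divide the coordinates where they differ into $k$ blocks of size $u$. Let
$E_{i+1}$ consist of the points obtained from $x_i$ by flipping some of the blocks. It is
a copy of $\{0,1\}^k$ scaled by $u$, with opposite corners $x_i$ and $y_i$. Call a cut of
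$T_{i+1}$ \emph{old} if it separates these corners and \emph{new} otherwise. Put
$\beta'=\beta/u$.

Let $p\in[1/4,3/4]$. By Hoeffding's inequality, two independent sample points differ in
fewer than $k/4$ blocks with probability at most $e^{-k/32}$. Each $X_l$ is therefore at
distance at least $ku/4$ from all the $Y$'s with probability at least $1/2$. Thus
$\E\|\sigma_p\|_W\ge mku/8$. The old cuts have total weight $\sum\beta'\le2Dk$, and each
satisfies $\E|\sigma_p(S)|\le\sqrt m$. Proposition~\ref{prop:probe}(i) and
\eqref{eq:cuts} give $\sum_{\rm new}\beta'(S)\E|\sigma_p(S)|\ge mk/16$. By
Lemma~\ref{lem:cube},
$$
\sum_{\rm new}\beta'(S)I_p(S)\ge\frac{k\log m}{32}.
$$
Now flip the blocks at independent uniform times in $[0,1]$. This gives a random path
of $k$ edges from $x_i$ to $y_i$. A set $S$ cuts $\int_0^1I_p(S)\,dp$ of its edges in
expectation, and an old cut always cuts at least one. Some edge $(x_{i+1},y_{i+1})$
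therefore satisfies
$$
\frac{\rho_{i+1}(x_{i+1},y_{i+1})}u
\ge\frac{\rho_{i+1}(x_i,y_i)}{ku}+\frac{\log m}{64}
\ge\frac{\rho_i(x_i,y_i)}{ku}-\frac12+\frac{\log m}{64},
$$
where the last step is Proposition~\ref{prop:probe}(ii). After $R-1$ rounds,
$$
2D\ge(R-1)\Big(\frac{\log m}{64}-\frac12\Big)
=\Omega\Big(\frac{\log s\,\log d}{\log\log s}\Big),
$$
which completes the proof. \qed

\end{document}
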